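# Limits of Universality for Convex Finite Sums: Hölder Components, Power Means and Arbitrary Moduli of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal variance-reduced methods minimize an average of $n$ convex $\nu$-Hölder smooth functions without knowing $\nu$ or the Hölder constants, but their complexity depends on the largest constant. We determine how far this can be improved, up to one logarithmic factor and an additive $O(n)$ term. The setting is composite minimization over a domain of known diameter, in unrestricted dimension, with exact values and subgradients of individual components. The largest constant can be replaced by the power mean of order $2/(1-\nu)$, and every smaller order fails by a power of $n$. For methods that know the constants, the critical order is $1/(1+\nu)$. Both statements follow from matching bounds for every list of moduli of continuity of the component gradients, including mixtures of smooth and nonsmooth components. The lower bounds hold for all randomized methods. The universal upper bound is attained by one algorithm whose only parameters are the diameter and the target accuracy.

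**Keywords:** convex optimization, finite sums, lower complexity bounds, universal algorithms, importance sampling, Hölder condition

## 1 Introduction

**Motivation.** A universal method adapts to the smoothness of the objective without being told what it is [16]. Rodomanov, Jiang and Stich [17] showed that this is compatible with acceleration and variance reduction. For an average of $n$ convex $(\nu,H_i)$-Hölder smooth functions on a domain of diameter $D$, their UniFastSvrg reaches accuracy $\epsilon$ with

$$O\Big(n\log\log n+\Big[\frac{n^\nu H_{\max}D^{1+\nu}}{\epsilon}\Big]^{\frac{2}{1+3\nu}}\Big),\qquad H_{\max}:=\max_i H_i, \tag{1.1}$$

component gradients. One badly scaled component can make $H_{\max}$ about $n$ times larger than the mean constant. Can a universal method avoid this dependence?

When the constants are known, importance sampling does so. It gives the arithmetic mean for Lipschitz losses [23] and for smooth ones [1]. For smooth strongly convex sums, the power mean of order $1/2$ suffices [11, 20], and [20] gives a corresponding lower bound. Lower bounds for equal constants and $\nu\in\{0,1\}$ are due to Woodworth and Srebro [21]. Grimmer [7] treats sums with different Hölder exponents, but counts gradients of the whole sum.

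When the constants are unknown, one can try to learn the sampling distribution [2, 14, 22]. These works do not determine the best complexity attainable by arbitrary methods. Adaptivity is known to have a cost in other models. Carmon and Hinder [3] study an unknown distance and Lipschitz constant in stochastic optimization. Closest in spirit, Dorn [6] shows that, in nonconvex optimization with gradient predictions, finding $k$ mispredicted components can cost order $nk$ queries. To our knowledge, no published work determines the complexity of convex sums with unequal Hölder constants for general $\nu$, even when the constants are known.

**Contributions.** We let each component gradient have its own modulus of continuity. From the list of moduli we compute two numbers, an *allocation cost* $K$ and a *discovery index* $h$.

1. In Section 3, we prove that, up to an additive $O(n)$, every randomized method needs $\Omega(K)$ queries. If it does not know which modulus belongs to which component, it needs $\Omega(K+nh)$.
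2. In Section 4, we match both bounds up to one logarithmic factor and the additive term. The method for unknown moduli uses only $D$ and $\epsilon$, and its output is always an $\epsilon$-solution.
3. In Section 5, we find exactly which power means can replace $H_{\max}$ in (1.1). The ratio $(n+K+nh)/(n+K)$ has worst-case order $n^{(1+3\nu)/(3+5\nu)}$, so universality has a polynomial price for every $\nu\in[0,1]$.

Table 1.1: Summary of results. Our bounds omit one logarithmic factor and require exact component values.

| Setting | Arbitrary moduli | Order of the mean in (1.1) | Reference |
|---|---|---|---|
| UniFastSvrg | n/a | $\infty$ | [17] |
| Known moduli | $n+K$ | $1/(1+\nu)$, optimal | Thms. 3.1, 4.3, Cor. 5.1 |
| Unknown moduli | $n+K+nh$ | $2/(1-\nu)$, optimal | Thms. 3.1, 4.2, Cor. 5.1 |

## 2 Preliminaries

**Notation.** The norm is the standard Euclidean one, and $[a]_+:=\max\{a,0\}$. We write $\nabla f_i$ for a fixed selection of subgradients. A *minorant* of $f_i$ is an affine function $\ell$ with $\ell\le f_i$ on $\mathbb R^d$. The *tangent* at $z$ is the minorant $\operatorname{Tan}_i(z):=f_i(z)+\langle\nabla f_i(z),\cdot-z\rangle$. The Bregman distance is $\beta_{f_i}(x,y):=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$.

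**Problem Formulation.** We absorb the factor $1/n$ into the components and study

$$F^*:=\min_{x}\Big[F(x):=\sum_{i=1}^n f_i(x)+\psi(x)\Big], \tag{2.1}$$

where $\psi$ is a known proper closed convex function whose proximal mapping is available. A *modulus* is a nondecreasing function $\omega\colon(0,\infty)\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing. Examples are $Hr^\nu$ with $H>0$ and $\nu\in[0,1]$, and finite sums and minima of such functions.

**Assumption 2.1.** Each $f_i\colon\mathbb R^d\to\mathbb R$ is convex and has modulus $\omega_i$. That is, $\|g-g'\|\le\omega_i(\|x-x'\|)$ for all $x\ne x'$, $g\in\partial f_i(x)$ and $g'\in\partial f_i(x')$.

**Assumption 2.2.** The diameter of $\operatorname{dom}\psi$ is at most a known number $D$.

**Oracle Complexity.** A query is a pair $(i,x)$, with $x\in\mathbb R^d$ arbitrary, and its answer is $(f_i(x),\nabla f_i(x))$. Methods may be adaptive and randomized. A method *solves* a class if its output satisfies $\mathbb E F(\hat x)-F^*\le\epsilon$ on each member. The complexity of the class is the infimum, over such methods, of the worst-case expected number of queries.

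Fix $\omega_1,\dots,\omega_n$. Let $Q_{\rm known}$ be the complexity of the class of all problems satisfying Assumptions 2.1 and 2.2, in all dimensions. Let $Q_{\rm unknown}$ be the complexity when the components may also be permuted. A lower bound on $Q_{\rm unknown}$ thus applies even to methods that know the moduli as an unordered list.

**Definition 2.3.** For real $m>0$, let

$$\rho_i(m):=\sup\Big\{r>0:\ \omega_i(r)\ge\frac{\epsilon m^2}{D^2}\,r\Big\},\qquad s_i(m):=\frac{m^3\rho_i(m)^2}{D^2}\in[0,\infty],$$

with $\sup\emptyset:=0$. The *allocation cost* and the *discovery index* are

$$K:=\inf\Big\{\sum_i m_i:\ m_i>0,\ \sum_i s_i(m_i)\le1\Big\},\qquad h:=\inf\Big\{t>0:\ \sum_i\min\{1,s_i(t)\}\le t\Big\}.$$

We have $h\le n$, and $K<\infty$ by Lemma A.1.

The same lemma shows that $f_i$ is $(\delta,L)$-approximately smooth in the sense of [5, 17], with $L=2\epsilon m^2/D^2$ and $\delta=\epsilon s_i(m)/m$. An accelerated method accumulates an error of order $m\delta=\epsilon s_i(m)$ in $m$ steps. So $s_i(m)$ is the fraction of the target accuracy that is lost when component $i$ receives $m$ queries, and $K$ is the cost of the cheapest acceptable allocation.

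The sum in the definition of $h$ is a fractional count of the components for which $t$ uniform passes are not enough. The index $h$ is the point at which this count drops to the number of passes.

## 3 Lower Complexity Bounds

**Theorem 3.1.** For any moduli $\omega_1,\dots,\omega_n$ and any $D,\epsilon>0$,

$$Q_{\rm known}\ge 2^{-21}K-n,\qquad Q_{\rm unknown}\ge 2^{-21}\max\{K,nh\}-n.$$

This holds already when $\psi$ is the indicator of a ball.

The proof is in Appendix B. Both hard instances consist of chains in orthogonal subspaces, which share the squared radius according to the numbers $s_i$.

For the term $K$, each chain belongs to one component. It is a Nemirovski function [15], smoothed as in [9] and randomly rotated as in [21].

For the term $nh$, each link belongs to a different, randomly placed component, so advancing a chain by one link takes about one pass. Splitting a chain among components appears in [10], and random placement of links in [6, 18]. Two further features are needed here:

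- When $\nu<1$, many short links can matter together although none matters alone. We therefore run chains of different scales in parallel.
- A method could try to identify the steep components by querying distant points. We prevent this with an almost flat function that masks every undiscovered link.

## 4 A Matching Universal Method

We would like to guess a sampling rate for each component, run for one pass, and discard the pass if the guess proves wrong. There are two difficulties. First, discarding passes biases the retained ones. With nonsmooth components we cannot remove this bias by solving subproblems to high accuracy. Second, a pass can fail through many small errors, with no single component to blame.

Our method keeps a valid lower model of the objective, so that progress is certified by a computable duality gap. After a failure, it divides a fixed rate increase among the components in proportion to their observed errors.

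Let $\chi:=\psi+\frac\lambda2\|\cdot-y\|^2$, where $\lambda>0$ and $y\in\mathbb R^d$. For $x\in\operatorname{dom}\psi$ and a tuple of minorants $\ell=(\ell_1,\dots,\ell_n)$, define

$$u(\ell):=\operatorname{argmin}\Big[\sum_i\ell_i+\chi\Big],\qquad \operatorname{Gap}(x,\ell):=\sum_if_i(x)+\chi(x)-\min\Big[\sum_i\ell_i+\chi\Big].$$

Let $N$ be the smallest power of two with $N\ge4n$. Component $i$ has a *rate* $r_i\in\{1,2,4,\dots\}$, where $\sum_ir_i\le N$, and an *anchor* $\tilde x_i$. For a minorant $\ell'$ of $f_i$, put

$$V_i(\ell'):=\frac{3\|\nabla\ell'-\nabla f_i(\tilde x_i)\|^2}{\lambda r_i^2},\qquad e_i(\ell'):=f_i(\tilde x_i)-\ell'(\tilde x_i),\qquad X_i(\ell'):=[V_i(\ell')-e_i(\ell')]_+ .$$

These always refer to the current anchor. The operation $\operatorname{Test}_i(\ell')$ adds the *excess* $X_i(\ell')$ to a counter $Z_i$. It aborts the epoch if $Z:=\sum_iZ_i$ then exceeds a tolerance $\delta>0$.

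**Algorithm 4.1** $\operatorname{Epoch}(x,\ell;\chi,r,\delta)$

1. Set $W_0=2$, $x_0=x$ and all $Z_i=0$. For each $i$: $\tilde x_i=x$, $\bar\ell_i=\ell_i$, $\operatorname{Test}_i(\ell_i)$.
2. **For** $k=1,\dots,10N$, execute lines 3–6.
3. Set $W_k=W_{k-1}+\frac1N$. For each $i$: $\bar\ell_i\leftarrow\bar\ell_i+\frac{\ell_i-\bar\ell_i}{N(W_k-1/r_i)}$.
4. Let $v_k$ minimize $\Psi:=\sum_i\big[(W_k-\frac1{r_i})\bar\ell_i+\frac1{r_i}\ell_i\big]+W_k\chi$. Set $x_k=x_{k-1}+\frac{v_k-x_{k-1}}{NW_k}$.
5. Draw at most one index, choosing $i$ with probability $r_i/N$. If $i$ is drawn: $\ell_i\leftarrow\operatorname{Tan}_i\big(\frac{r_i\tilde x_i+v_k}{r_i+1}\big)$, $\operatorname{Test}_i(\ell_i)$.
6. For each $i$ such that $N/r_i$ divides $k$: $\operatorname{Test}_i(\operatorname{Tan}_i(x_k))$, $\tilde x_i\leftarrow x_k$, $\operatorname{Test}_i(\ell_i)$, $\operatorname{Test}_i(\bar\ell_i)$.
7. **Return** $x^+=x_{10N}$ and $\ell_i^+=(1-\frac1{12r_i})\bar\ell_i+\frac1{12r_i}\ell_i$ for all $i$.

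An epoch makes at most $21N$ queries, all in $\operatorname{dom}\psi$. The returned $\ell_i^+$ are convex combinations of minorants, hence minorants.

Querying between an anchor and the current point follows [1, 17, 19], and the table of past tangents follows [4, 12]. Here each anchor is refreshed at its own rate. The main property of an epoch needs no smoothness.

**Lemma 4.1.** Let the $f_i$ be convex and let $\operatorname{Gap}(x,\ell)>3\delta$. With probability at least $1/2$, Algorithm 4.1 either aborts or returns a pair with $\operatorname{Gap}(x^+,\ell^+)\le\frac12\operatorname{Gap}(x,\ell)$.

We place these epochs inside an accelerated proximal-point scheme [8, 13].

**Algorithm 4.2** $\operatorname{UniFastSampling}(z_0;D,\epsilon)$, where $z_0\in\operatorname{dom}\psi$

Run the following *stage* for $t=1,2,4,\dots$ until one returns a point.

1. Set $\lambda=\frac{\epsilon t^2}{4D^2}$, $\delta=\frac{\epsilon}{6t}$, $B=96\,t\log_2(Nt)$, $w_0=z_0$ and all $q_i=1$.
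2. **For** $j=0,\dots,t-1$, execute lines 3–5.
3. Set $y=\frac{jz_j+2w_j}{j+2}$, $\chi=\psi+\frac\lambda2\|\cdot-y\|^2$, $\ell_i=\operatorname{Tan}_i(z_j)$ for all $i$, and $x=u(\ell)$.
4. **While** $\operatorname{Gap}(x,\ell)>3\delta$:
   - If this stage has already run $B$ epochs, abandon it.
   - Run $\operatorname{Epoch}(x,\ell;\chi,r,\delta)$ on a copy of $(x,\ell)$, with $r_i=2^{\lceil\log_2q_i\rceil}$.
   - If it aborts, set $q_i\leftarrow q_i+\frac nB\frac{Z_i}{Z}$ for all $i$.
   - If it returns a pair with at most half the gap, *accept* that pair as the new $(x,\ell)$.
5. Set $z_{j+1}=x$ and $w_{j+1}=w_j-\frac{j+1}{2}(y-u(\ell))$.
6. **Return** $z_t$.

A stage has at most $B$ aborts. Hence $\sum_iq_i\le2n$ and $\sum_ir_i\le N$, as required.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2, Algorithm 4.2 terminates almost surely, and its output always satisfies $F(\hat x)-F^*\le\epsilon$. Its expected number of queries is

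$$O\big(T\log(2T)\big),\qquad T:=n+K+nh,$$

with an absolute constant.

When the moduli are known, the rates can be fixed in advance and the term $nh$ disappears.

**Theorem 4.3.** For any moduli, $Q_{\rm known}=O\big((n+K)\log(2n+2K)\big)$.

The proofs are in Appendix C. Unlike the methods of [17], Algorithm 4.2 needs $\epsilon$, exact function values, the ability to choose components, and $O(nd)$ memory. Its purpose is to show that Theorem 3.1 is sharp, and we have not optimized its constants.

## 5 Application to Hölder Smooth Problems

Consider an average of $(\nu_i,H_i)$-Hölder smooth functions with $H_i>0$, so that $\omega_i(r)=H_ir^{\nu_i}/n$. Definition 2.3 gives

$$s_i(m)=\Big(\frac{k_i}{m}\Big)^{\frac{1+3\nu_i}{1-\nu_i}},\qquad k_i:=\Big[\frac{H_iD^{1+\nu_i}}{n\epsilon}\Big]^{\frac2{1+3\nu_i}}. \tag{5.1}$$

For $\nu_i=1$, this means $s_i(m)=\infty$ if $m\le k_i$ and $s_i(m)=0$ otherwise.

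To compare with (1.1), let all exponents equal $\nu$ and put

$$\bar H_p:=\Big(\frac1n\sum_iH_i^p\Big)^{1/p},\qquad U_p:=n+\Big[\frac{n^\nu\bar H_pD^{1+\nu}}{\epsilon}\Big]^{\frac2{1+3\nu}},\qquad \theta(p):=\frac{2-p(1-\nu)}{2+p(1+3\nu)}.$$

For $\nu=1$, we read $2/(1-\nu)=\infty$, $\bar H_\infty=H_{\max}$ and $\theta(\infty)=0$.

**Corollary 5.1.** Let $\nu\in[0,1]$.

1. We have $n+K=U_{1/(1+\nu)}$.
2. Let $\frac1{1+\nu}\le p\le\frac2{1-\nu}$. Then $T\le2n^{\theta(p)}U_p$. Moreover, for every $n$ there are constants $H_i$ with $U_p\le3n$ and $h\ge\lfloor n^{\theta(p)}\rfloor$.
3. Let $0<p<\frac1{1+\nu}$. There is $c=c(p,\nu)>0$ such that, for every $n$, some constants $H_i$ give $U_p\le3n$ and $K\ge n^{1+c}$.

Consequently, a bound $O(U_p\operatorname{polylog}(2U_p))$ for all $n$ and all $H_i$ is attainable with unknown constants if and only if $p\ge\frac2{1-\nu}$. It is attainable with known constants if and only if $p\ge\frac1{1+\nu}$.

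The proof is in Appendix D. We note four special cases.

- **Equal constants.** By part 1 and Theorem 3.1, the bound (1.1) is optimal for every $\nu$, up to its additive term.
- **Arithmetic mean.** Since $\theta(1)=1/3$, putting $\bar H_1$ in (1.1) fails for universal methods by a factor of order $n^{1/3}$, up to logarithms, whatever $\nu$ is.
- **Nonsmooth components.** For $\nu=0$, we have $K=(\bar H_1D/\epsilon)^2$, the usual importance-sampling bound. By (D.1), the discovery term satisfies $nh\le\min\{\sqrt n\,\bar H_2D/\epsilon,\ n(\bar H_1D/\epsilon)^{2/3}\}$.
- **Smooth components.** For $\nu=1$, no mean of finite order can replace $H_{\max}$ in a universal bound. For every $\nu<1$, one can.

## 6 Conclusions

Up to one logarithm and an additive $O(n)$, convex finite sums cost $K$ queries when the component moduli are known and $K+nh$ when they are not. We have not determined the exact logarithmic factor or the complexity below a constant number of passes. We also leave open whether the universal upper bound can be attained without function values or with inexact oracles.

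## A Auxiliary Results

**Lemma A.1.** Let $m>0$ and $\Lambda:=\epsilon m^2/D^2$.

1. For $c\ge1$, we have $s_i(cm)\le s_i(m)/c$. Also, $s_i(m)\to0$ as $m\to\infty$.
2. For all $x,y$, we have $\beta_{f_i}(x,y)\le\Lambda\|x-y\|^2+\epsilon s_i(m)/m$.
3. For every minorant $\ell$ of $f_i$ and every $z$,
$$\frac{\|\nabla f_i(z)-\nabla\ell\|^2}{4\Lambda}\le f_i(z)-\ell(z)+\frac{\epsilon s_i(m)}m.$$
4. If $0<\sigma\le s_i(m)$ is finite and $R:=D\sqrt{\sigma/m^3}$, then $\Lambda\min\{r,R\}\le\omega_i(r)$ for all $r>0$.

*Proof.* Write $\rho=\rho_i(m)$, so that $\Lambda\rho^2=\epsilon s_i(m)/m$. Since $\omega_i(r)/r$ is nonincreasing, $\omega_i(r)\ge\Lambda r$ for $r<\rho$ and $\omega_i(r)<\Lambda r$ for $r>\rho$.

(1) If $\omega_i(r)\ge c^2\Lambda r$, then $\omega_i(c^2r)\ge\Lambda c^2r$. Hence $\rho_i(cm)\le\rho/c^2$, which gives the inequality. If $\Lambda>\omega_i(1)$, then $\rho\le1$. So $s_i$ is eventually finite and therefore tends to zero.

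(2) Monotonicity gives $\omega_i(r)\le\Lambda\max\{r,\rho\}$. For $r=\|x-y\|>0$,
$$\beta_{f_i}(x,y)\le\langle\nabla f_i(y)-\nabla f_i(x),y-x\rangle\le r\omega_i(r)\le\Lambda(r^2+\rho^2).$$

(3) Let $g=\nabla f_i(z)-\nabla\ell$. By (2),
$$0\le(f_i-\ell)\Big(z-\frac g{2\Lambda}\Big)\le(f_i-\ell)(z)-\frac{\|g\|^2}{2\Lambda}+\frac{\|g\|^2}{4\Lambda}+\frac{\epsilon s_i(m)}m.$$

(4) We have $R\le\rho$, so the claim holds for $r<R$. It extends to $r\ge R$ by monotonicity. ∎

## B Proofs for Section 3

### B.1 Hard Instances

Let $\psi$ be the indicator of $\{\|x\|\le D/2\}$. Take finitely many *chains* $b=1,2,\dots$, with integer lengths $m_b\ge1$ and weights $\sigma_b>0$ satisfying $\sum_b\sigma_b=512$. Put

$$\Lambda_b:=\frac{\epsilon(32m_b)^2}{D^2},\qquad\eta_b:=\frac D2\sqrt{\frac{\sigma_b}{(32m_b)^3}},\qquad G_b:=\frac{\Lambda_b\eta_b}2 .$$

Let $(u_{b,j})_{b,\,1\le j\le m_b}$ be a uniformly random orthonormal system in $\mathbb R^d$. Define $P_{b,0}:=0$ and

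$$P_{b,j}(z):=G_b\big(8m_b\eta_b-4j\eta_b-\langle u_{b,j},z\rangle\big),\qquad 1\le j\le m_b .$$

Chain $b$ has $m_b$ affine *pieces*, each owned by a component. We use two types of instances.

- **Type I.** The $j$-th piece is $P_{b,j}$. One component owns the whole chain, and different chains have different owners.
- **Type II.** The $j$-th piece is $P_{b,j}-P_{b,j-1}$. All chains have the same length, and each component owns at most one piece.

Ownership is independent of the vectors $u_{b,j}$. The *mask* is $\phi_0(z):=\mu\sqrt{D^2+\|z\|^2}$, where

$$0<\mu\le\min\Big\{\min_bG_b,\ \frac{\epsilon}{16nD},\ \frac12\min_l\omega_l(2D)\Big\}.$$

Let $\phi_i$ be the maximum of $\phi_0$ and the pieces owned by $i$. Define the Moreau envelope

$$f_i(x):=\min_z\Big\{\phi_i(z)+\frac{\Lambda_b}2\|z-x\|^2\Big\}\ge0, \tag{B.1}$$

where $b$ is the chain of those pieces, or $b=1$ if $i$ owns none. The function $f_i$ is convex and $\Lambda_b$-smooth. The minimizer $z(x)$ is nonexpansive in $x$, and $\nabla f_i(x)=\Lambda_b(x-z(x))\in\partial\phi_i(z(x))$.

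**Lemma B.1.** A component owning pieces of chain $b$ has modulus $\omega_l$ whenever $\sigma_b\le s_l(32m_b)$. A component without pieces has each of the moduli $\omega_1,\dots,\omega_n$. Moreover, $F^*\le\epsilon/8$.

*Proof.* In the first case, $\phi_i$ is Lipschitz with constant $\sqrt2G_b\le\Lambda_b\eta_b$. So gradients of $f_i$ at distance $r$ differ by at most $\Lambda_b\min\{r,2\eta_b\}$, and Lemma A.1(4) applies.

In the second case, $\nabla f_i(x)=\nabla\phi_0(z(x))$, and $\phi_0$ is $\mu$-Lipschitz and $(\mu/D)$-smooth. The difference is at most $\frac\mu D\min\{r,2D\}\le\omega_l(r)$.

Finally, let $z^*:=\sum_b8m_b\eta_b\sum_ju_{b,j}$. Then $\|z^*\|^2=\sum_b64m_b^3\eta_b^2=D^2/4$, and every piece is negative at $z^*$. Hence $F^*\le n\phi_0(z^*)\le2n\mu D\le\epsilon/8$. ∎

Now define an *ideal oracle*. Initially all pieces are closed. On a query $(i,x)$, if $i$ owns the first closed piece of a chain, that one piece is opened and its vector $u_{b,j}$ is called *revealed*. The answer is then computed from (B.1), using only the mask and the open pieces of $i$. A chain is *finished* when all its pieces are open.

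**Lemma B.2.** Let $Q>0$. Suppose that, for every method making at most $Q$ queries to the ideal oracle, the unfinished chains have expected total weight at least $256$. Then, for large enough $d$, no method solves all these instances with at most $Q/8$ expected queries on each.

*Proof.* Suppose such a method exists. Choose $\zeta\in(0,\frac12]$ with $\zeta D\le\eta_b$ and $G_b(8m_b+4)\zeta\le\mu/2$ for all $b$. Run the method against the ideal oracle for at most $Q$ queries. Let $\mathcal A$ be the event that every query point $x$, and the output if there is one, satisfies
$$|\langle u,x\rangle|\le\zeta\|x\|$$
for all vectors $u$ unrevealed when that point is chosen.

Condition on the method's random seed, the ownership and the vectors revealed so far. These determine the next point and which vector, if any, it reveals. The unrevealed vectors remain a uniform orthonormal system in the orthogonal complement of the revealed ones. By Chebyshev's inequality, each inequality above fails with probability at most $\zeta^{-2}/(d-\sum_bm_b)$. A union bound gives $\mathbb P(\mathcal A)\ge15/16$ for large $d$.

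*The two oracles agree on $\mathcal A$.* Consider a query $(i,x)$, where $i$ owns a closed piece of chain $b$; other queries are answered correctly by definition. Drop the index $b$, and let $j_0$ be the first closed piece before the query. Every piece of $i$ omitted from the answer has index $j>j_0$, so it involves only vectors unrevealed before the query.

With or without the omitted pieces, the minimizer in (B.1) lies in the ball $\|z-x\|\le\eta$. It suffices to show that they do not change the maximum on this ball.

- If $\zeta\|x\|\le\eta$, then $|\langle u_j,z\rangle|\le2\eta$ for all $j\ge j_0$. Hence $P_j(z)-P_{j-1}(z)\le0$ for $j>j_0$. An omitted piece of Type II is then below the mask. One of Type I is at most the open piece $P_{j_0}$.
- If $\zeta\|x\|>\eta$, then $|\langle u_j,z\rangle|\le2\zeta\|x\|$ for all $j\ge j_0$. Every omitted piece is at most $G(8m+4)\zeta\|x\|\le\mu\|x\|/2\le\mu\|z\|\le\phi_0(z)$.

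*Unfinished chains cause error.* A feasible output $\hat x$ satisfies $\langle u_m,\hat x\rangle\le\eta$ for each unfinished chain, on $\mathcal A$. If $i$ owns a piece $P$, then
$$f_i(\hat x)\ge P(\hat x)-\frac{\|\nabla P\|^2}{2\Lambda}\ge P(\hat x)-\frac{G\eta}2.$$
Apply this to the last piece in Type I, and sum it over all pieces in Type II. In both cases the owners of the chain contribute at least
$$P_m(\hat x)-\frac{mG\eta}2\ge G\eta\Big(4m-1-\frac m2\Big)\ge2mG\eta=\frac{\epsilon\sigma}{128}.$$

Let $\Theta\in[0,1]$ be the unfinished weight divided by $512$, so that $\mathbb E\Theta\ge1/2$. By Markov's inequality, the real run stops within $Q$ queries with probability at least $7/8$. If it does and $\mathcal A$ holds, then $F(\hat x)\ge4\epsilon\Theta$. Since $F\ge0$ everywhere,
$$\mathbb E[F(\hat x)-F^*]\ge4\epsilon\Big(\frac12-\frac18-\frac1{16}\Big)-\frac\epsilon8>\epsilon,$$
a contradiction. ∎

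### B.2 Proof of Theorem 3.1

**The term $K$.** We may assume $\kappa:=2^{-17}K\ge n$, since otherwise the claim is trivial. Let $m_i$ be the largest integer $m\ge1$ with $s_i(32m)\ge512m/\kappa$, or $0$ if there is none. It is finite by Lemma A.1(1), and
$$s_i(32(m_i+1))<512(m_i+1)/\kappa.$$

Suppose that $\sum_i(m_i+1)\le2\kappa$. By Lemma A.1(1), the numbers $m_i':=2^{15}(m_i+1)$ then satisfy $\sum_is_i(m_i')\le1$, while $\sum_im_i'\le K/2$. This contradicts the definition of $K$. Hence $M:=\sum_im_i>2\kappa-n\ge\kappa$.

Give each component with $m_i\ge1$ a Type I chain of length $m_i$ and weight $512m_i/M\le s_i(32m_i)$. By Lemma B.1, the instance belongs to the class. With $Q=\kappa/2$ ideal queries, the finished chains have total length at most $M/2$, hence total weight at most $256$. Lemma B.2 gives
$$Q_{\rm unknown}\ge Q_{\rm known}\ge\kappa/16=2^{-21}K.$$

**The term $nh$.** We may assume $h\ge2052$. Let $m:=\lceil h/1026\rceil-1$, so that $m\ge h/2052$ and $1026m<h\le n$. Put $a_l:=\min\{1,s_l(1026m)\}$, and order the moduli so that $a_1\ge\dots\ge a_n$. By the definition of $h$, we have $\sum_la_l>1026m$.

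Let $C:=\lfloor n/(2m)\rfloor$, so that $n/2<(C+1)m\le n$. Then
$$m\sum_{b=1}^Ca_{bm}\ge\sum_{l=m+1}^{(C+1)m}a_l\ge\frac12\sum_{l=1}^na_l-m\ge512m.$$
We can therefore choose $0\le\sigma_b\le a_{bm}$, for $b\le C$, with sum $512$.

Use Type II chains of length $m$ with these weights, omitting those of weight zero. Draw a uniform permutation $\pi$, and let component $\pi(l)$ own piece $j$ of chain $b$, where $l=(b-1)m+j$. Then $\sigma_b\le a_l\le s_l(32m)$. By Lemma B.1, component $\pi(l)$ has modulus $\omega_l$ for every $l\le n$.

Fix a chain. Condition on the method's seed, all vectors, and the owners of the other chains. Until piece $j$ is opened, the ideal oracle treats the owners of pieces $j,\dots,m$ exactly like components without pieces. So, when piece $j$ becomes the first closed one, its owner is uniform among more than $n/2$ indices. The subsequent answers do not depend on this owner until it is queried.

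Call piece $j$ *quick* if it is opened within the next $n/16$ queries. This has probability at most $1/8$, so the expected number of quick pieces is at most $m/8$. Finishing the chain with $Q=nm/32$ queries requires at least $m/2$ quick pieces. By Markov's inequality, this has probability at most $1/4$.

Lemma B.2 now gives $Q_{\rm unknown}\ge nm/256\ge2^{-21}nh$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.1

We construct a nonnegative potential that does not increase in expectation when it is set to zero upon abort. We may assume that line 1 does not abort.

Let $\mathcal C_i$ be the set of minorants $\ell'$ of $f_i$ with $X_i(\ell')\le\delta$. It is nonempty, closed and convex, and it changes only when the anchor does. A minorant that passes a test belongs to $\mathcal C_i$. Since line 3 forms convex combinations, we have $\ell_i,\bar\ell_i\in\mathcal C_i$ at the start of each iteration.

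At iteration $k$, before line 6, define
$$\gamma_{k,i}:=\max_{\ell'\in\mathcal C_i}\{\ell'(v_k)-r_ie_i(\ell')\}. \tag{C.1}$$
The maximum is attained. Indeed, on $\mathcal C_i$ we have $\|\nabla\ell'-\nabla f_i(\tilde x_i)\|=O(\sqrt{e_i(\ell')+\delta})$, so the objective has compact superlevel sets.

The objective equals $(r_i+1)\,\ell'\big(\frac{r_i\tilde x_i+v_k}{r_i+1}\big)-r_if_i(\tilde x_i)$. Thus the tangent in line 5 maximizes it over *all* minorants. If that tangent lies in $\mathcal C_i$, call it $\hat\ell_i$. Otherwise let $\hat\ell_i$ be any maximizer in (C.1); in this case, drawing $i$ aborts the epoch.

**The potential.** Let $p_i:=r_i/N$, and let $k_i$ be the iteration at which the anchor was last set, so that $\tilde x_i=x_{k_i}$ and $p_i(k-k_i)\le1$. Define

$$\Gamma_i:=W_{k_i}f_i(\tilde x_i)+\frac1N\sum_{l=k_i+1}^k\gamma_{l,i},\qquad c_i:=\frac13+\frac{p_i(k-k_i)}6\in\Big[\frac13,\frac12\Big],$$

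$$\Phi:=\sum_i\big[\Gamma_i+c_iV_i(\ell_i)\big]+2\chi(x_0)+\frac1N\sum_{l=1}^k\chi(v_l)-\min\Psi+2\delta-Z.$$

Here $\Psi$ is given by the formula in line 4, with the current $\ell_i$ and $\bar\ell_i$.

For any $\ell'\in\mathcal C_i$, substitute $\ell'$ into each maximum (C.1). Using $W_kx_k=W_{k_i}\tilde x_i+\frac1N\sum_{l=k_i+1}^kv_l$ and $W_{k_i}\ge2$, we obtain
$$\Gamma_i\ge W_k\ell'(x_k)+\big(W_{k_i}-p_i(k-k_i)\big)e_i(\ell')\ge W_k\ell'(x_k)+e_i(\ell'). \tag{C.2}$$

Apply (C.2) to the convex combination of $\bar\ell_i$ and $\ell_i$ that appears in $\Psi/W_k$, and apply Jensen's inequality to $\chi$. This gives
$$\Phi\ge\Psi(x_k)-\min\Psi\ge0\quad\text{whenever all }\ell_i,\bar\ell_i\in\mathcal C_i\text{ and }Z\le2\delta. \tag{C.3}$$

**Lines 3–5.** Consider a *virtual* step in which the drawn component receives $\hat\ell_i$, its counter grows by $X_i(\hat\ell_i)\le\delta$, and no abort occurs. It coincides with the real step whenever the latter does not abort. By (C.3), it always ends with $\Phi\ge0$. So it suffices to show that the virtual step does not increase $\Phi$ in expectation.

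Below, $\ell_i$ denotes the minorant before the step. Put $V_i:=V_i(\ell_i)$, $\hat V_i:=V_i(\hat\ell_i)$ and $I:=\frac1N\big[\sum_i\hat\ell_i(v_k)+\chi(v_k)\big]$. There are four contributions.

(a) The terms $\Gamma_i$ and the $\chi$-terms together grow by $I-\sum_ip_ie_i(\hat\ell_i)$.

(b) Line 3 adds $\frac1N(\sum_i\ell_i+\chi)$ to $\Psi$. This raises $\min\Psi$ by at least the value of the added function at the new minimizer $v_k$. If $i$ is drawn, $\Delta_i:=(\hat\ell_i-\ell_i)/r_i$ is also added. Since $\Psi$ is $2\lambda$-strongly convex, the minimum then changes by at least
$$\Delta_i(v_k)-\frac{\|\nabla\Delta_i\|^2}{4\lambda}\ge\Delta_i(v_k)-\frac{V_i+\hat V_i}6.$$
So the expected change of $\min\Psi$ is at least $I-\frac16\sum_ip_i(V_i+\hat V_i)$.

(c) The coefficient $c_i$ becomes $c_i^+=c_i+p_i/6\in[\frac13,\frac12]$. The expected change of $c_iV_i(\ell_i)$ is
$$\frac{p_i}6V_i+p_ic_i^+(\hat V_i-V_i)\le p_i\Big(\frac{\hat V_i}2-\frac{V_i}6\Big).$$

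(d) The counter $Z$ grows by $\sum_ip_iX_i(\hat\ell_i)$ in expectation.

Combining these, the expected change of $\Phi$ is at most
$$\sum_ip_i\Big[\frac23\hat V_i-e_i(\hat\ell_i)-X_i(\hat\ell_i)\Big]\le0,$$
by the definition of $X_i$.

**Line 6.** Suppose that the anchor of $i$ is replaced without an abort. Just before the replacement, $c_i=1/2$ and $\ell':=\operatorname{Tan}_i(x_k)\in\mathcal C_i$. By (C.2), resetting $\Gamma_i$ to $W_kf_i(x_k)$ lowers it by at least $e_i(\ell')$.

The inequality $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$ gives
$$\tfrac13V_i^{\rm new}(\ell_i)\le\tfrac12V_i(\ell_i)+V_i(\ell')\le\tfrac12V_i(\ell_i)+e_i(\ell')+X_i(\ell'),$$
where the unmarked quantities refer to the old anchor. The first test adds $X_i(\ell')$ to $Z$, and the other two cannot decrease $Z$. Hence $\Phi$ does not increase.

**Conclusion.** Let $G:=\operatorname{Gap}(x,\ell)$ be the input gap, and note that initially $\sum_ie_i(\ell_i)\le G$. After line 1,
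$$\Phi=2G+\frac13\sum_iV_i(\ell_i)+2\delta-Z\le\frac73G+2\delta\le3G.$$
If the epoch returns, all anchors equal $x^+$ and $W_{10N}=12$, so $\Phi\ge12\operatorname{Gap}(x^+,\ell^+)$. By Markov's inequality, it returns a gap larger than $G/2$ with probability at most $3G/(6G)=1/2$. ∎

### C.2 Proof of Theorem 4.2

**Lemma C.1.** A point returned by any stage satisfies $F(z_t)-F^*\le\epsilon$.

*Proof.* At line 5 of iteration $j$, let $u=u(\ell)$ and $g=\lambda(y-u)$. Then $g\in\partial(\sum_i\ell_i+\psi)(u)$, so
$$\mathcal L(z):=\sum_i\ell_i(u)+\psi(u)+\langle g,z-u\rangle\le F(z)\quad\text{for all }z.$$
Since the gap is at most $3\delta$,
$$F(z_{j+1})\le\mathcal L(u)+\frac{\|g\|^2}{2\lambda}+3\delta=\mathcal L(y)-\frac{\|g\|^2}{2\lambda}+3\delta.$$

Put $A_j=\frac{j(j+1)}{4\lambda}$ and $a=A_{j+1}-A_j=\frac{j+1}{2\lambda}$. Then $A_{j+1}y=A_jz_j+aw_j$, $\lambda a^2\le A_{j+1}$ and $w_{j+1}=w_j-ag$. For a minimizer $x^*$ of $F$, it follows that
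$$A_{j+1}F(z_{j+1})\le A_jF(z_j)+aF^*+a\langle g,w_j-x^*\rangle-\frac{a^2}2\|g\|^2+3A_{j+1}\delta.$$
The two terms containing $g$ sum to $\frac12\|w_j-x^*\|^2-\frac12\|w_{j+1}-x^*\|^2$. Telescoping gives
$$F(z_t)-F^*\le\frac{2\lambda D^2}{t^2}+3t\delta=\epsilon.\qquad∎$$

**Lemma C.2.** Let $\tau:=T/n=1+h+K/n$. A stage with $t\ge2^{24}\tau$ is abandoned with probability at most $1/4$.

*Proof.* Since $n\tau>K$, there are $m_i>0$ with $\sum_im_i\le n\tau$ and $\sum_is_i(m_i)\le1$. Since $\tau>h$, we also have $\sum_i\min\{1,s_i(\tau)\}\le\tau$. Put $L:=\log_2(Nt)\ge2$, so that $B=96tL$.

*Accepted epochs.* After line 3, the gap equals $\sum_i\beta_{f_i}(z_j,x)$. By Lemma A.1(2) with $m=m_i+1$, it is at most
$$\epsilon\big[(n\tau+n)^2+1\big]\le5\epsilon n^2t^2\le(Nt)^3\cdot3\delta.$$
Each outer iteration therefore has at most $3L$ accepted epochs. The whole stage has at most $3tL=B/32$.

*Aborted epochs.* Define the *share* $\pi_i$ of component $i$ in an epoch to be $Z_i/Z$ if the epoch aborts, and $0$ otherwise. The number of aborts is the sum of all shares.

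Apply Lemma A.1(3) with $m=tr_i/7$. Then $4\Lambda=\frac{16}{49}\lambda r_i^2\le\frac13\lambda r_i^2$, so every test of component $i$ has excess at most
$$\frac{7\epsilon}{tr_i}s_i(tr_i/7)=\frac{42\delta}{r_i}s_i(tr_i/7).$$

Regard all $10N$ draws of an epoch as made even if it aborts, and let $S_i$ count the draws of $i$. Component $i$ is tested at most $1+30r_i+S_i\le r_iY_i$ times, where $Y_i:=31+S_i/r_i$. Since $Z>\delta$ at an abort,
$$\pi_i\le\min\{1,\ 42\,Y_i\,s_i(tr_i/7)\}. \tag{C.4}$$

Given the past, $S_i$ is binomial with mean $10r_i$. Hence $\mathbb EY_i=41$ and
$$\mathbb Ee^{S_i/r_i}\le\exp\big(10r_i(e^{1/r_i}-1)\big)\le e^{20}.$$
Let $Y_i^{\max}$ be the largest $Y_i$ over the at most $B$ epochs of the stage. Jensen's inequality gives $\mathbb EY_i^{\max}\le51+\ln B\le30L$.

Call $i$ *settled* in an epoch if $q_i\ge7\cdot2^{16}m_i/t$ at its start. Since $q_i$ never decreases, the epochs in which $i$ is unsettled come first. We split the shares into three groups.

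1. *Shares of settled components.* Here $s_i(tr_i/7)\le2^{-16}s_i(m_i)$ by Lemma A.1(1). By (C.4), their conditional expected sum in one epoch is at most $42\cdot41/2^{16}\le1/32$. Their expected total is at most $B/32$.

2. *Shares of each $i$ before its last unsettled epoch.* By the update of $q_i$, these sum to at most $\frac Bn\cdot7\cdot2^{16}m_i/t$. Summing over $i$ gives at most $7\cdot2^{16}B\tau/t\le B/32$.

3. *The share of each $i$ in its last unsettled epoch.* Lemma A.1(1) gives $42s_i(tr_i/7)\le s_i(\tau)$. By (C.4), this share is at most $Y_i^{\max}\min\{1,s_i(\tau)\}$. The expected sum over $i$ is at most $30L\tau\le B/32$.

The expected number of accepted or aborted epochs is thus at most $B/8$. By Lemma 4.1, each epoch is accepted or aborted with conditional probability at least $1/2$. So the expected number of epochs is at most $B/4$. An abandoned stage runs $B$ epochs, and Markov's inequality finishes the proof. ∎

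*Proof of Theorem 4.2.* Accuracy follows from Lemma C.1. Stage $t$ makes $O(nt\log(Nt))$ queries, including those needed to evaluate gaps. Let $t_*$ be the smallest power of two with $t_*\ge2^{24}\tau$. All stages up to $t_*$ together cost $O(T\log(2T))$.

By Lemma C.2, stage $2^jt_*$ is reached with probability at most $4^{-j}$. It costs $O(2^j(1+j)\,T\log(2T))$. Summing over $j$ proves the bound and almost sure termination. ∎

### C.3 Proof of Theorem 4.3

Put $\tau:=1+K/n$, and choose $m_i>0$ with $\sum_im_i\le n\tau$ and $\sum_is_i(m_i)\le1$. Let $t$ be the smallest power of two with $t\ge2^{24}\tau$. Run stage $t$ with the fixed values $q_i=1+7\cdot2^{16}m_i/t$, whose sum is at most $2n$, and never update them.

Every component is always settled. Hence the second and third groups in the proof of Lemma C.2 are empty, and the rest of that proof does not use $h$. The stage succeeds with probability at least $3/4$, and we repeat it until it does. Accuracy follows from Lemma C.1. ∎

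## D Proof of Corollary 5.1

Let $\alpha:=\frac{1+3\nu}{1-\nu}\in[1,\infty]$ and $a:=\frac{1+3\nu}{2(1+\nu)}$, so that $1/a=1+1/\alpha$. For finite $p$, put $b:=p(1+3\nu)/2$. The orders $p=\frac1{1+\nu}$ and $p=\frac2{1-\nu}$ correspond to $b=a$ and $b=\alpha$. From (5.1),
$$U_p-n=n^{1+1/\alpha-1/b}\Big(\sum_ik_i^b\Big)^{1/b},\qquad\theta(p)=\frac{1-b/\alpha}{1+b}.$$

**Part 1.** For $\nu<1$, Hölder's inequality gives
$$\sum_ik_i^a\le\Big(\sum_i(k_i/m_i)^\alpha\Big)^{1-a}\Big(\sum_im_i\Big)^a,$$
with equality when $m_i$ is proportional to $k_i^a$. Hence $K=(\sum_ik_i^a)^{1/a}=U_{1/(1+\nu)}-n$. For $\nu=1$, the constraint is $m_i>k_i$ for all $i$, and the same formula holds with $a=1$.

**Part 2.** First let $p$ be finite. Since $b\le\alpha$, we have $\min\{1,s_i(t)\}\le(k_i/t)^b$. Therefore
$$h\le\Big(\sum_ik_i^b\Big)^{\frac1{1+b}}=n^{\theta(p)}\Big(\frac{U_p-n}n\Big)^{\frac b{1+b}}\le n^{\theta(p)}\frac{U_p}n. \tag{D.1}$$
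Also $n+K\le U_p$, by part 1 and the monotonicity of power means. This proves $T\le2n^{\theta(p)}U_p$.

For the example, let $J:=\lfloor n^{\theta(p)}\rfloor$ and $k_1=\dots=k_J=J$. Choose the other $k_i>0$ so small that $\sum_ik_i^b\le2^bJ^{1+b}$. Then $U_p\le3n$. For every $t<J$, we have $\sum_i\min\{1,s_i(t)\}\ge J>t$, so $h\ge J$.

If $\nu=1$ and $p=\infty$, then $h\le\max_ik_i$ and $U_\infty=n+n\max_ik_i$, which gives the upper bound. For the example, take all $k_i=1$.

**Part 3.** Here $c:=1/b-1/a>0$. Take $k_1=n^{1+c}$, and choose the other $k_i>0$ so small that $\sum_ik_i^b\le2^bk_1^b$. Then $U_p\le3n$ and $K\ge k_1=n^{1+c}$.

The final claims follow from parts 1–3, Theorems 3.1, 4.2 and 4.3, and the monotonicity of $U_p$ in $p$. Indeed, $\theta(p)$ is positive for $p<\frac2{1-\nu}$ and zero at $p=\frac2{1-\nu}$. ∎
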